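\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\ind}{ind}

\title{Nearly optimal precision for the aggregator of graph isomorphism networks using factorization of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many bits of $\epsilon f(c)+\sum_{x\in X}f(x)$ are needed to determine a label $c$ and a finite multiset $X$. For every $\epsilon$, logarithms of primes need at least twice the counting bound in the worst case. For almost every $\epsilon$ and every $\eta>0$, we construct an $f$ that is within a factor $1+\eta$ of the bound on multisets of all sizes. When $\eta$ is small, no single $f$ does this for a set of $\epsilon$ of positive measure.
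\end{abstract}

\section{Introduction}

A graph isomorphism network \citep{xu2019} combines the label $c$ of a node with the multiset $X$ of labels of its neighbors by means of the functions
\[
h(X)=\sum_{x\in X}f(x),\qquad \tilde h_\epsilon(c,X)=\epsilon f(c)+h(X).
\]
The labels come from a countable set $\mathcal X$, and our $\epsilon$ is the weight that \citet{xu2019} call $1+\epsilon$. Their injectivity results assume a bound on the size of $X$. \citet{sarkar2022} removed that assumption as follows.

\begin{theorem}[Sarkar]
\label{thm:sarkar}
Identify $\mathcal X$ with the set of primes and let $f(x)=\log x$. Then $h$ is injective on finite multisets, and $\tilde h_\epsilon$ is injective for all $\epsilon$ outside a countable set.
\end{theorem}

This $h$ also makes nearly perfect use of its digits. The $N$ multisets whose product is at most $N$ are sent to $\log 1,\dots,\log N$, so about $\log_2N$ bits tell them apart. We ask whether $\tilde h_\epsilon$ can be equally economical.

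The answer depends on the order in which $f$ and $\epsilon$ are chosen. For almost every $\epsilon$ there are functions $f$ that come arbitrarily close to the counting bound (Theorem~\ref{thm:tuned}). This halves, in the limit, the precision needed in Theorem~\ref{thm:sarkar}. If $f$ is chosen first, then almost every $\epsilon$ loses a constant factor, even if $f$ takes values in $\mathbb R^d$. For a scalar $f$ whose $h$ is as economical as that of the primes, the factor is at least two (Theorem~\ref{thm:lower}). The primes attain this factor. We also determine, up to constants, how a scalar $f$ chosen first can trade bits spent on $X$ against bits spent on $c$ (Theorem~\ref{thm:upper}).

We know of no earlier treatment of this question. \citet{amir2023} and \citet{bravo2024} obtain injective scalar aggregation from analytic activations with generic weights, and \citet{kojelis2026} obtain it with rational weights under Schanuel's conjecture. These theorems assert that outputs are distinct, without bounding the gaps between them; \citet{bravo2024} study precision experimentally. \citet{aamand2022} achieve short messages by hashing, with a bound on the size of the graph and a probability of error. Here one function must separate all inputs of all sizes.

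Our construction borrows from the theory of Sidon sets. Discrete logarithms were used there by \citet{bose1962}. Spreading the code of a prime over blocks of growing length is due to \citet{ruzsa1998}; \citet{cilleruelo2014} did this with discrete logarithms, and \citet{pilatte2024} with polynomials over a finite field. The closest idea is that of \citet{lazebnik2003}, extended by \citet{timmons2014}. They handle the equation $x_1-x_2=p^j(x_3-x_4)$ in a finite cyclic group by viewing multiplication by $p$ as a Frobenius map and thinning out its orbits. We make a prescribed real number act as a Frobenius map, at all scales at once. For this we use digits that are polynomials in $\epsilon$, a device familiar from sums of dilates \citep{konyagin2006}. Our lower bound uses the circle method and a mean square estimate in $\epsilon$. Such estimates are standard in the metric theory of minimal gaps \citep{rudnick2018}.

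\section{Main results}

From now on $\mathcal X=\{p_1<p_2<\cdots\}$ is the set of primes. For a finite multiset $X$, possibly empty, let $w(X)$ be the product of its elements, with multiplicity. Then $w$ is a bijection from finite multisets to positive integers, and $X$ has at most $\log_2w(X)$ elements. We write $\|\cdot\|$ for the maximum norm. Constants implied by $O$, $\ll$ and $\gg$ may depend on fixed data such as $f$, $\epsilon$ and the exponents.

\begin{definition}
An encoding of width $d$ is a function $f:\mathcal X\to\mathbb R^d$ with $\|f(x)\|=O(\log x)$. For integers $K,N\ge2$, let $\Delta_\epsilon(K,N)$ be the least value of $\|\tilde h_\epsilon(c,X)-\tilde h_\epsilon(c',Y)\|$ over distinct pairs $(c,X)$, $(c',Y)$ with $c,c'\le K$ and $w(X),w(Y)\le N$. We say that $f$ has cost $(a,b)$ at $\epsilon$ if
\[
\Delta_\epsilon(K,N)^d\gg K^{-a}N^{-b}\qquad\text{for all }K,N\ge2.
\]
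\end{definition}

With cost $(a,b)$, the pair $(c,X)$ is determined by $a\log_2K+b\log_2N+O(1)$ bits after the binary point, counted over all $d$ coordinates. The growth condition makes the number of bits before the point negligible. The quantity $\Delta(N):=\Delta_\epsilon(2,N)$ is the least gap for $h$ alone, and does not depend on $\epsilon$.

Every cost satisfies $a\ge1$ and $b\ge1$. Indeed, the $N$ points $h(X)$ with $w(X)\le N$ lie in a cube of side $O(\log N)$, and the $K^{1-o(1)}$ points $\tilde h_\epsilon(c,\varnothing)$ with $c\le K$ lie in a cube of side $O(\log K)$. This is the counting bound.

Let $H(R)$ be the height of $R\in\mathbb Z[z]$, that is, the largest absolute value of a coefficient. Call $\epsilon$ \emph{$m$-Diophantine} if, for some $\kappa>0$, we have $|R(\epsilon)|\gg H(R)^{-\kappa}$ for all nonzero $R\in\mathbb Z[z]$ of degree at most $m$. The $S$-numbers and $T$-numbers of Mahler's classification are $m$-Diophantine for every $m$. They include almost all real numbers, as well as $e$ and $\pi$ \citep{bugeaud2004}. By Liouville's inequality, algebraic numbers of degree greater than $m$ are also $m$-Diophantine.

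\begin{theorem}
\label{thm:tuned}
Let $d\ge1$, $m\ge2$ and $b>1+1/m$, and let $\epsilon$ be $m$-Diophantine. Then some bounded encoding of width $d$ has cost $(b,b)$ at $\epsilon$. In particular, for almost every $\epsilon$, including $e$ and $\pi$, every cost $(1+\eta,1+\eta)$ with $\eta>0$ is attained.
\end{theorem}

\begin{proof}
Fix $\lambda>m+1$ and $\theta>1$ with $\lambda\theta^3/m<b$. Put $q=2^m$, and let $\sigma$ be the automorphism of $\mathbb F_q[t]$ that squares each coefficient. It has order $m$ and permutes the monic irreducible polynomials of each degree.

\emph{Step 1: labels as polynomials.} For large $j$ there are at least $q^j/(2j)$ monic irreducibles of degree $j$. One whose $\sigma$-orbit has fewer than $m$ elements has all its coefficients in a proper subfield, and there are at most $mq^{j/2}$ of these. So for some $j_0$ and every $j\ge j_0$, there are at least $1+q^j/(3mj)$ orbits of size $m$ in degree $j$. Reserve one of them, and let $Q_j$ be a member of it.

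Take one member of every unreserved orbit of size $m$ and degree at least $j_0$. List these by nondecreasing degree as $P_{p_1},P_{p_2},\dots$. We have $\deg P_x\le j$ whenever $j\ge j_0$ and $q^j/(3mj)\ge x$. Hence
\begin{equation}
\label{eq:degree}
\deg P_x\le(1+o(1))\log_qx\qquad(x\to\infty).
\end{equation}
For a pair $u=(c,X)$ put
\[
\Pi(u)=\sigma(P_c)\prod_{x\in X}P_x .
\]
The irreducible $\sigma(P_c)$ is not among the $P_x$, $x\in\mathcal X$. By unique factorization, $\Pi$ is therefore injective. Also, $\Pi(u)$ is coprime to every $\sigma^iQ_j$.

\emph{Step 2: digits that determine the pair.} For $j\ge j_0$, fix a generator of $(\mathbb F_q[t]/(Q_j))^\times$, and let $\ind_j$ be the associated discrete logarithm, with values in $\{0,\dots,q^j-2\}$. Define
\[
F_{j,x}(z)=\sum_{i=0}^{m-1}\ind_j(\sigma^{-i}P_x)\,z^i\in\mathbb Z[z],
\]
and put $F_{j,x}=0$ for $1\le j<j_0$. Let $G_{j,x}$ be $1$ if $x=p_j$ and $0$ otherwise. To $u=(c,X)$ we attach the polynomials
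\[
R_j^u(z)=zF_{j,c}(z)+\sum_{x\in X}F_{j,x}(z),\qquad
S_j^u(z)=zG_{j,c}+\sum_{x\in X}G_{j,x}.
\]
They have degree at most $m$. Modulo $z^m-1$, multiplication by $z$ shifts the coefficients of $F_{j,c}$ cyclically, which has the same effect as replacing $P_c$ by $\sigma P_c$. Thus
\begin{equation}
\label{eq:fold}
R_j^u(z)\equiv\sum_{i=0}^{m-1}\ind_j\bigl(\sigma^{-i}\Pi(u)\bigr)z^i
\quad\text{modulo the ideal }(z^m-1,\;q^j-1),\qquad j\ge j_0.
\end{equation}

We claim that the following holds for all large integers $I$.
\begin{quote}
(A) If $u=(c,X)$ and $v=(c',Y)$ are distinct, and $c\,w(X)$ and $c'w(Y)$ are at most $q^{mI^2/(2\theta)}$, then $(R_j^u,S_j^u)\ne(R_j^v,S_j^v)$ for some $j\le I$.
\end{quote}
Suppose that equality holds for all $j\le I$. By \eqref{eq:fold}, we have $\Pi(u)\equiv\Pi(v)\pmod{\sigma^iQ_j}$ for $0\le i<m$ and $j_0\le j\le I$. These moduli are distinct irreducibles. So the congruence holds modulo their product $M$, which has degree $(1+o(1))mI^2/2$.

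Since $S_j^u=S_j^v$ for $j\le I$, the labels $p_1,\dots,p_I$ contribute the same factor $C$ to $\Pi(u)$ and $\Pi(v)$. It is coprime to $M$, so $\Pi(u)/C\equiv\Pi(v)/C\pmod M$. The two quotients involve only labels greater than $p_I$. By \eqref{eq:degree}, their degrees are at most $(1+o(1))mI^2/(2\theta)$, which is less than $\deg M$ for large $I$. The quotients are then equal, and so $u=v$. This proves (A).

\emph{Step 3: packing the digits.} Let $\mathbf e_1,\mathbf e_2,\dots$ run cyclically through the standard basis of $\mathbb R^d$, and put $\gamma_j=q^{-\lambda j^2/(2d)}$. Choose $\omega_j,\omega_j'$, for $j\ge1$, independently and uniformly in $[1,2]$. Given sequences $R_j,S_j\in\mathbb Z[z]$ of degree at most $m$, write
\[
L_j=\gamma_j\bigl(\omega_jR_j(\epsilon)+\omega_j'S_j(\epsilon)\bigr).
\]
Suppose that $R_j$ and $S_j$ have height at most $J^3q^j$ for all $j>J$. The ratio of consecutive terms of $q^j\gamma_j$ tends to zero, so $\sum_{j>J}|L_j|\ll J^3q^J\gamma_J$. For large $J$ this gives
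\begin{equation}
\label{eq:tail}
\sum_{j>J}|L_j|\le q^{2J}\gamma_J .
\end{equation}

We claim that, almost surely, the following holds for all large $I$, with $J=\lceil\theta I\rceil$.
\begin{quote}
(B) If $H(R_j)\le I^3q^j$ and $H(S_j)\le I^3$ for all $j$, and $(R_j,S_j)\ne(0,0)$ for some $j\le I$, then $\|\sum_jL_j\mathbf e_j\|\ge\gamma_J$.
\end{quote}
Let $i\le I$ be the first index with $(R_i,S_i)\ne(0,0)$. Let $L$ be the sum of $L_j$ over those $j$ with $i\le j\le J$ and $j\equiv i\pmod d$. By \eqref{eq:tail}, it is enough to ensure that $|L|>2q^{2J}\gamma_J$ in every case. For given $i$, the number of choices of the polynomials that occur in $L$ is at most
\[
\prod_{\substack{i\le j\le J\\ j\equiv i\ (\mathrm{mod}\ d)}}(9I^6q^j)^{m+1}
=q^{(m+1)(J^2-i^2)/(2d)+O(I\log I)} .
\]
Fix one choice. Since $\epsilon$ is $m$-Diophantine, one of $\omega_i,\omega_i'$ has a coefficient in $L$ of absolute value at least $\gamma_iq^{-O(I)}$. Conditioning on the other variables gives
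\[
\Pr\bigl(|L|\le2q^{2J}\gamma_J\bigr)\le q^{O(I)}\gamma_J/\gamma_i=q^{-\lambda(J^2-i^2)/(2d)+O(I)} .
\]
We have $J^2-i^2\ge(\theta^2-1)I^2$. Summing over all choices and all $i$, we find that (B) holds outside an event of probability at most
\[
q^{-(\lambda-m-1)(\theta^2-1)I^2/(2d)+O(I\log I)} .
\]
This is summable in $I$, and the Borel--Cantelli lemma proves the claim.

\emph{Step 4: the encoding.} Fix $\omega_j,\omega_j'$ for which (B) holds for all large $I$, and define
\begin{equation}
\label{eq:f}
f(x)=\sum_{j\ge1}\gamma_j\bigl(\omega_jF_{j,x}(\epsilon)+\omega_j'G_{j,x}\bigr)\mathbf e_j .
\end{equation}
The $j$th term is $O(q^j\gamma_j)$ uniformly in $x$, so $f$ is bounded. By linearity,
\[
\tilde h_\epsilon(u)=\sum_{j\ge1}\gamma_j\bigl(\omega_jR_j^u(\epsilon)+\omega_j'S_j^u(\epsilon)\bigr)\mathbf e_j .
\]
Let $KN$ be large, and let $I$ be the least positive integer with $KN\le q^{mI^2/(2\theta)}$. Take distinct pairs $u,v$ as in the definition of $\Delta_\epsilon(K,N)$. Each contains at most $\log_2(KN)\le I^3$ labels. Hence $R_j=R_j^u-R_j^v$ and $S_j=S_j^u-S_j^v$ satisfy the height bounds in (B). By (A), they do not all vanish for $j\le I$. Therefore
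\[
\Delta_\epsilon(K,N)^d\ge\gamma_J^d=q^{-\lambda J^2/2}=(KN)^{-\lambda\theta^3/m+o(1)}\ge(KN)^{-b}.
\]
For the finitely many remaining $K,N$, the number $\Delta_\epsilon(K,N)$ is positive, because $\Delta_\epsilon$ is nonincreasing in both variables.
\end{proof}

The encoding \eqref{eq:f} depends on $\epsilon$, whereas the one in Theorem~\ref{thm:sarkar} does not. We show next that this dependence is necessary. The reason is that good separation of the sums of $n+r$ labels forces near collisions of $\tilde h_\epsilon$ on multisets of size $n$.

\begin{lemma}
\label{lem:fourier}
Let $f$ be an encoding of width $d$ with $\Delta(N)^d\gg N^{-s}$, where $s\ge1$. Let $n>r\ge1$ be integers, and put $\ell=n+r$. Suppose that some $\tau>0$ satisfies
\begin{equation}
\label{eq:tau}
r\tau+(s-1)\ell<1,\qquad (n-r)\tau>(s-1)(\ell+1)+s\ell(1-1/d).
\end{equation}
Then, for almost every $\epsilon$, we have $\Delta_\epsilon(K,K^n)^d\le K^{-s\ell}$ whenever $K$ is a sufficiently large power of two.
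\end{lemma}

\begin{proof}
Let $k=K^{1-o(1)}$ be the number of primes up to $K$. Put $T=K^{s\ell/d}$ and $\chi(y)=\exp(2\pi\mathrm iy)$. On $\mathbb R^d$ define
\[
\alpha(\xi)=\frac1k\sum_{x\le K}\chi(\xi\cdot f(x)),\quad
\Lambda(y)=\prod_{i=1}^d\max(0,1-|y_i|),\quad
\Phi(\xi)=\prod_{i=1}^d\Bigl(\frac{\sin(\pi\xi_i/T)}{\pi\xi_i/T}\Bigr)^2 .
\]
Then $0\le\Phi\le1$ and $\int\Phi(\xi)\chi(\xi\cdot y)\,d\xi=T^d\Lambda(Ty)$.

First let $X$ and $Y$ be independent multisets, each formed by $\ell$ independent uniform choices of a prime up to $K$. The possible values of $Y$ have $w(Y)\le K^\ell$, so their images under $h$ are $\gg1/T$ apart. For given $X$, only $O(1)$ of them satisfy $\|h(X)-h(Y)\|<1/T$, and each has probability at most $\ell!/k^\ell$. Hence
\begin{equation}
\label{eq:moment}
\int\Phi|\alpha|^{2\ell}=T^d\,\mathbb E\,\Lambda\bigl(T(h(X)-h(Y))\bigr)\ll T^dk^{-\ell}=K^{(s-1)\ell+o(1)} .
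\end{equation}

Now form $X$ and $Y$ from $n$ choices each, and consider
\begin{align*}
V(\epsilon)&=\frac{T^d}{k^2}\sum_{\substack{c,c'\le K\\c\ne c'}}\mathbb E\,\Lambda\bigl(T(\tilde h_\epsilon(c,X)-\tilde h_\epsilon(c',Y))\bigr)\\
&=\int\Phi(\xi)|\alpha(\xi)|^{2n}\Bigl(|\alpha(\epsilon\xi)|^2-\frac1k\Bigr)d\xi .
\end{align*}
If $V(\epsilon)>0$, then $\Delta_\epsilon(K,K^n)<1/T$, as required. Write $V=V_1+V_2$, where $V_1$ is the integral over $U=\{\xi:|\alpha(\xi)|^2\ge K^{-\tau}\}$ and $V_2$ is the integral over its complement $U^c$.

Fix $E\ge1$, and let $|\epsilon|\le E$. Since $\|f(x)\|=O(\log K)$ for $x\le K$, there is a cube about the origin, of side $\gg_E1/\log K$, on which $|\alpha(\xi)|$, $|\alpha(\epsilon\xi)|$ and $\Phi(\xi)$ are all at least $1/2$. For large $K$ this cube lies in $U$. So the term $|\alpha(\epsilon\xi)|^2$ contributes $\gg_E(\log K)^{-d}$ to $V_1$. By \eqref{eq:moment}, the term $1/k$ subtracts
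\[
\frac1k\int_U\Phi|\alpha|^{2n}\le\frac{K^{r\tau}}k\int\Phi|\alpha|^{2\ell}\le K^{-1+r\tau+(s-1)\ell+o(1)} .
\]
The first inequality in \eqref{eq:tau} therefore gives, for large $K$ and uniformly in $|\epsilon|\le E$,
\begin{equation}
\label{eq:major}
V_1(\epsilon)\gg_E(\log K)^{-d}.
\end{equation}

To estimate $V_2$, put $g(y)=\int_{U^c}\Phi(\xi)|\alpha(\xi)|^{2n}\chi(\xi\cdot y)\,d\xi$, so that
\[
V_2(\epsilon)=k^{-2}\sum_{c\ne c'}g\bigl(\epsilon(f(c)-f(c'))\bigr).
\]
Take $v\ne0$ in $\mathbb R^d$, and assume without loss of generality that $|v_1|=\|v\|$. Use $t=\xi\cdot v$ and $\xi'=(\xi_2,\dots,\xi_d)$ as coordinates. Then $g(\epsilon v)=\int\Psi(t)\chi(\epsilon t)\,dt$, where
\[
\Psi(t)=\|v\|^{-1}\int\mathbf 1_{U^c}\Phi|\alpha|^{2n}\,d\xi' .
\]
(When $d=1$ there is no integration over $\xi'$.) For fixed $t$ we have $\int\Phi\,d\xi'\le T^{d-1}$. The Cauchy--Schwarz inequality gives $\Psi(t)^2\le\|v\|^{-2}T^{d-1}\int\mathbf 1_{U^c}\Phi|\alpha|^{4n}\,d\xi'$. By Plancherel's theorem and \eqref{eq:moment},
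\[
\int_{\mathbb R}|g(\epsilon v)|^2d\epsilon\le\frac{T^{d-1}}{\|v\|}\int_{U^c}\Phi|\alpha|^{4n}
\le\frac{T^{d-1}}{\|v\|}K^{-(n-r)\tau+(s-1)\ell+o(1)} .
\]
The points $f(c)$ with $c\le K$ are $\gg K^{-s/d}$ apart. So the $i$th nearest neighbor of any one of them is at distance $\gg(iK^{-s})^{1/d}$, and
\[
k^{-2}\sum_{c\ne c'}\|f(c)-f(c')\|^{-1/2}\ll(K^s/k)^{1/(2d)}\le K^{(s-1)/2+o(1)} .
\]
The triangle inequality in $L^2$ now yields
\[
\int_{\mathbb R}|V_2(\epsilon)|^2d\epsilon\le K^{s\ell(1-1/d)-(n-r)\tau+(s-1)(\ell+1)+o(1)} .
\]
By the second inequality in \eqref{eq:tau}, this is $O(K^{-\nu})$ for some $\nu>0$. By \eqref{eq:major} and Chebyshev's inequality, the set of $\epsilon\in[-E,E]$ with $V(\epsilon)=0$ has measure $O_E(K^{-\nu}(\log K)^{2d})$. This is summable over powers of two. The Borel--Cantelli lemma, applied for each integer $E$, completes the proof.
\end{proof}

\begin{theorem}
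\label{thm:lower}
Let $f$ be any encoding of width $d$. For almost every $\epsilon$, every cost $(a,b)$ of $f$ at $\epsilon$ satisfies the following.
\begin{enumerate}[(a)]
\item If $a=b$, then $b\ge1+1/(10d^2)$.
\item If $d=1$, then $(b-1)(12\lceil a/b\rceil+1)\ge2$. In particular $a(b-1)\ge2/25$, and $b\ge15/13$ when $a=b$.
\item If $d=1$ and $\Delta(N)\ge N^{-1-o(1)}$, then $b\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Discard the null sets of Lemma~\ref{lem:fourier} for all triples $(s,n,r)$ to which it applies with $s$ rational. Let $f$ have cost $(a,b)$ at one of the remaining $\epsilon$. Each such triple gives $K^{-a-bn}\ll K^{-s(n+r)}$ for arbitrarily large $K$, and so
\begin{equation}
\label{eq:compare}
a+bn\ge s(n+r).
\end{equation}
The hypothesis $\Delta(N)^d\gg N^{-s}$ of the lemma holds for every $s\ge b$, because $\Delta(N)=\Delta_\epsilon(2,N)$.

(a) Put $\eta=1/(10d^2)$ and suppose that $a=b<1+\eta$. Take $s=1+\eta$, $r=1$, $n=4d-1$ and $\tau=1-1/(2d)$. The inequalities \eqref{eq:tau} become $1-1/(10d)<1$ and $4d-4+1/d>4d-4+(8d-3)\eta$, and both hold. Then \eqref{eq:compare} gives $b\ge s$, a contradiction.

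(b) When $d=1$, a number $\tau$ satisfying \eqref{eq:tau} exists if and only if
\begin{equation}
\label{eq:scalar}
(s-1)(n^2+nr+r)<n-r .
\end{equation}
Let $r=\lceil a/b\rceil$ and $n=3r$, so that \eqref{eq:scalar} reads $(s-1)(12r+1)<2$. If $(b-1)(12r+1)<2$, some rational $s>b$ satisfies this condition. But then $sn+sr>bn+a$, contrary to \eqref{eq:compare}. This proves the first assertion. The other two follow because $12r+1\le12a+13\le25a$, and because $r=1$ when $a=b$.

(c) Here $\Delta(N)\gg N^{-s}$ for every $s>1$. Given $n\ge2$, take $r=n-1$ and a rational $s>1$ satisfying \eqref{eq:scalar}. Then \eqref{eq:compare} gives $a+bn\ge2n-1$. Letting $n\to\infty$ gives $b\ge2$.
\end{proof}

Our last theorem shows that the bound in (c) is exact, and that the bound on $a(b-1)$ in (b) has the right order as $b\to1$. So if a scalar encoding spends $1+\eta$ bits on each bit of $w(X)$, the best price for each bit of $c$ is $\Theta(1/\eta)$ when $f$ has to serve almost every $\epsilon$. By Theorem~\ref{thm:tuned}, for almost every $\epsilon$ the price drops to $1+\eta$ when $f$ may depend on $\epsilon$.

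\begin{theorem}
\label{thm:upper}
The following statements hold in width one.
\begin{enumerate}[(a)]
\item The encoding $f(x)=\log x$ has no cost $(a,b)$ with $b<2$ at any $\epsilon$. For any $a,b>2$, it has cost $(a,b)$ at almost every $\epsilon$.
\item For every $b\in(1,2)$, some bounded encoding has cost $(12/(b-1),\,b)$ at almost every $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the negative statement. Let $\zeta=(2/3)^{|\epsilon|}$, and order $\{c,c'\}=\{2,3\}$ so that $\epsilon\log(c/c')=\log\zeta$. Then
\[
\tilde h_\epsilon(c,X)-\tilde h_\epsilon(c',Y)=\log\zeta-\log\bigl(w(Y)/w(X)\bigr).
\]
There are integers $1\le A\le N$, with $N$ arbitrarily large, such that $|\zeta-A/N|\le N^{-2}$. This is clear for rational $\zeta$, and is Dirichlet's theorem otherwise. Taking $w(X)=N$ and $w(Y)=A$ gives $\Delta_\epsilon(3,N)\ll N^{-2}$ for these $N$. Hence $b\ge2$.

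Both positive statements rest on one reduction. Suppose that $\Delta(N)\gg N^{-b}$, and put $\delta=K^{-a}N^{-b}$. Let $B(K,N)$ be the set of $\epsilon\in[-E,E]$ such that
\[
|\epsilon(f(c)-f(c'))+h(X)-h(Y)|<\delta
\]
for some distinct $c,c'\le K$ and some $X,Y$ with $w(X),w(Y)\le N$. It suffices to show, for each $E$, that the measures $|B(K,N)|$ are summable as $K$ and $N$ run over powers of two. Indeed, almost every $\epsilon$ then lies in only finitely many of these sets. Outside a countable set of $\epsilon$, the function $\tilde h_\epsilon$ is injective, so these finitely many cases affect only the implied constant. Pairs with $c=c'$ are separated by $\Delta(N)$, and monotonicity extends the bound to all $K,N$.

(a) For $f(x)=\log x$ we have $\Delta(N)\ge1/N$. The distinct values of $h(X)-h(Y)=\log(w(X)/w(Y))$ are at least $N^{-2}$ apart, and $\delta\le N^{-2}$. Put $v=\log(c/c')$. Only $O_E(1+|v|N^2)$ of these values lie within $\delta$ of $[-E|v|,E|v|]$, and each accounts for an interval of $\epsilon$ of length $2\delta/|v|$. Since $|v|\ge|c-c'|/K$, summing over $c\ne c'$ gives
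\[
|B(K,N)|\ll_E\delta\,(K^2\log K+K^2N^2).
\]
This is summable when $a,b>2$.

(b) Let $m=\lfloor1/(b-1)\rfloor+1$ and $a=4(m+1)$. Then $m\ge2$, $b>1+1/m$ and $a\le12/(b-1)$. Let $f$ be the encoding \eqref{eq:f} with $d=1$, built from any fixed $m$-Diophantine number $\epsilon_0$. By Theorem~\ref{thm:tuned}, $\Delta(N)\gg N^{-b}$. In particular, $|f(c)-f(c')|\gg K^{-b}$ for distinct $c,c'\le K$.

We may assume that $KN$ is large. Let $J$ be the least positive integer with $q^{2J}\gamma_J\le\delta$, so that $\delta=q^{-\lambda J^2/2+O(J)}$. If $w(X),w(Y)\le N$, then $X$ and $Y$ have at most $\log_2(1/\delta)\le J^3$ elements. Thus
\[
h(X)-h(Y)=\sum_{j\ge1}\gamma_j\bigl(\omega_jR_j(\epsilon_0)+\omega_j'S_j\bigr),
\]
where $R_j\in\mathbb Z[z]$ has degree at most $m-1$ and height at most $J^3q^j$, and $S_j$ is an integer with $|S_j|\le J^3$. By \eqref{eq:tail}, the terms with $j>J$ contribute at most $\delta$ in absolute value. The sum of the terms with $j\le J$ takes at most
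\[
q^{mJ^2/2+O(J\log J)}=\delta^{-m/\lambda+o(1)}\ll\delta^{-m/(m+1)}
\]
values. For each of these values and each pair $c\ne c'$, the corresponding $\epsilon$ lie in an interval of length $O(\delta K^b)$. Hence
\[
|B(K,N)|\ll K^{2+b}\delta^{1/(m+1)}=K^{b-2}N^{-b/(m+1)},
\]
which is summable over powers of two because $b<2$.
\end{proof}

These results concern the precision of one aggregation step, and not the work needed to compute $f$ or to decode. Two questions remain open. We do not know whether costs arbitrarily close to $(1,1)$ are attainable at algebraic non-integers such as $\epsilon=1/2$. We also do not know the infimum of those $b$ for which a single scalar encoding has cost $(b,b)$ at almost every $\epsilon$; Theorems~\ref{thm:lower} and~\ref{thm:upper} place it in $[15/13,\,2]$.

\end{document}
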